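# A short proof of the mixing-family theorem for linearly constrained optimization with a quantum alternating operator ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Goldstein-Gelb and Lotshaw that two- and three-qubit merge operators form a mixing family for a linear constraint with sequential integer coefficients. This theorem underlies their convergence guarantee for the quantum alternating operator ansatz (QAOA$^+$). The original proof uses an induction on the number of variables and two further inductions on the constraint value. We replace all three by one exchange step, which moves any feasible solution toward the lexicographically largest one. The proof is self-contained and gives the theorem in full.

## I. Introduction

The quantum approximate optimization algorithm [1] and its extension QAOA$^+$ [2] address combinatorial problems by alternating evolution under an objective Hamiltonian and a "mixing" Hamiltonian. For a constrained problem, the mixer should preserve feasibility and connect all feasible solutions. Binkowski *et al.* [3] formalized these requirements in the notion of a mixing family, and showed that it implies convergence to an optimal solution at large depth. Constraint-preserving mixers have been developed for Hamming weight constraints [4] and in more general settings [5, 6]. Recently, Binkowski and Flannigan [7] used dynamic programming to select connecting families of block exchanges for linear constraints with polynomially bounded coefficients.

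When a family of few-qubit operators is prescribed, the difficult requirement is connectivity. For a general linear constraint, deciding whether two solutions are linked by changes of at most three bits at a time is PSPACE-complete [8]. Goldstein-Gelb and Lotshaw [9] identified a tractable class, in which each coefficient $1,\dots,k$ occurs and the coefficient $1$ occurs at least twice. Their main theorem shows that $N-1$ explicit operators, each acting on at most three of the $N$ qubits, then form a mixing family.

The only earlier proof we know of is the original one, in Appendix C of Ref. [9]. It deletes a variable, identifies two subgraphs with the graphs of smaller instances, and finds an edge between them. That edge comes from one of two existence lemmas, each proved by its own induction with three cases.

Here we work within a single instance. We view a solution as a collection of weighted tokens and improve it by passing one unit of weight from a light token to a heavy one. This removes the three inductions, the graph isomorphisms, and both existence lemmas.

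The strategy has well-known precedents. Connecting solutions by improving every nonoptimal one is the principle behind test sets and Gröbner bases in integer programming [10]. Unit transfers between parts are classical in the theory of integer partitions [11], and unrestricted partitions can be connected by moving units from the smallest part to the largest; see, for example, Proposition 2.4 of Ref. [12]. That argument does not apply directly here, because each weight can be used only a limited number of times, and such bounds can destroy connectivity [13]. Our contribution is a choice of receiving token for which the transfer respects every bound and can be carried out by the operators of Ref. [9].

## II. Quantum optimization with a linear constraint

This section fixes notation, following Ref. [9], and recalls the role of mixing families. The theorem is stated in Sec. III and proved in Appendix A.

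### A. Constraints with sequential coefficients

We minimize a real objective $\mathcal C(\mathbf z)$ over bitstrings $\mathbf z\in\{0,1\}^N$ subject to $\sum_i s_iz_i=b$, with $s_i\in\{1,\dots,k\}$. Suppose $l_\kappa$ variables have coefficient $\kappa$, and label them $[\kappa,1],\dots,[\kappa,l_\kappa]$. The constraints under consideration are

$$
\sum_{\kappa=1}^{k}\kappa\sum_{l=1}^{l_\kappa}z_{[\kappa,l]}=b,
\qquad l_1\ge2,\qquad l_\kappa\ge1\quad(2\le\kappa\le k). \tag{1}
$$

The solutions of (1) are called feasible, and their basis states $|\mathbf z\rangle$ span the subspace $\mathcal S^{(b)}$. The objective is encoded as $C|\mathbf z\rangle=\mathcal C(\mathbf z)|\mathbf z\rangle$.

### B. Mixing families and the convergence guarantee

**Definition II.1** (Basis state interaction graph). For a family $\mathcal F$ of Hamiltonians, the vertices of $G(\mathcal F)$ are the feasible bitstrings. Two vertices $\mathbf z,\mathbf z'$ are adjacent if $\langle\mathbf z|B|\mathbf z'\rangle\ne0$ for some $B\in\mathcal F$.

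**Definition II.2** (Mixing family [3], with the sign convention of [9]). We call $\mathcal F$ a mixing family if the following hold.

- **(a)** Every $B\in\mathcal F$ has $\langle\mathbf z|B|\mathbf z'\rangle=0$ when $\mathbf z$ is feasible and $\mathbf z'$ is not.
- **(b)** Every $B\in\mathcal F$ has $\langle\mathbf z|B|\mathbf z'\rangle\le0$ when $\mathbf z$ and $\mathbf z'$ are both feasible.
- **(c)** The graph $G(\mathcal F)$ is connected.

By (b), no entries cancel when $B^+=\sum_{B\in\mathcal F}B$ is restricted to $\mathcal S^{(b)}$. Condition (c) is therefore equivalent to connectivity of the graph of this restriction, which is the form used in Ref. [9].

These conditions matter because of Theorem 12 of Ref. [3], which reads as follows for minimization. Let $\mathcal F$ be a mixing family and $|\psi_0\rangle$ the ground state of $B^+$ on $\mathcal S^{(b)}$. Let $U(\beta)$ be either $e^{-i\beta B^+}$ or the product $\prod_{B\in\mathcal F}e^{-i\beta B}$ in a fixed order. Then for every $\varepsilon>0$ there are a depth $p$ and angles $\beta_t,\gamma_t$ such that

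$$
\Big(\prod_{t=1}^{p}U(\beta_t)\,e^{-i\gamma_tC}\Big)|\psi_0\rangle
$$

lies within distance $\varepsilon$ of the span of the optimal feasible basis states. As in Ref. [9], this converts the theorem below into a convergence guarantee. It is not used in our proof.

## III. Mixing families for a linear constraint with sequential coefficients

### A. Mixing operators

For a set of qubits $I$ and a qubit $i^*\notin I$, the merge operator is

$$
M_{I,i^*}=|0_I,1_{i^*}\rangle\langle1_I,0_{i^*}|+|1_I,0_{i^*}\rangle\langle0_I,1_{i^*}|, \tag{2}
$$

extended by the identity on the other qubits. Here $0_I$ and $1_I$ are the constant strings on $I$. The maximal family is

$$
\mathcal F_{\max}=\Big\{-M_{I,i^*}\ :\ i^*\notin I,\ \sum_{i\in I}s_i=s_{i^*}\Big\}. \tag{3}
$$

The minimal family $\mathcal F_{\min}\subseteq\mathcal F_{\max}$ has three types of terms:

- **(i)** $-M_{\{[\kappa,l]\},[\kappa,l+1]}$ for $1\le\kappa\le k$ and $1\le l<l_\kappa$;
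- **(ii)** $-M_{\{[1,1],[\kappa,1]\},[\kappa+1,1]}$ for $2\le\kappa<k$;
- **(iii)** $-M_{\{[1,1],[1,2]\},[2,1]}$, present when $k\ge2$.

To picture their action, arrange the variables in a table whose row $\kappa$ has the $l_\kappa$ cells with coefficient $\kappa$. A cell in row $\kappa$ holds a *token of weight* $\kappa$ if its bit is $1$, and is *vacant* otherwise. A state is feasible when its tokens have total weight $b$. Type (i) slides a token along its row. Types (ii) and (iii) merge a token of weight $1$ with another token, or undo such a merge.

### B. The mixing-family theorem

**Theorem III.1** (Goldstein-Gelb and Lotshaw [9]). *For every constraint of the form (1), with any value of $b$, each family $\mathcal F$ satisfying $\mathcal F_{\min}\subseteq\mathcal F\subseteq\mathcal F_{\max}$ is a mixing family.*

*Proof.* We outline the idea here and give the complete argument in Appendix A. Conditions (a) and (b) can be read from (2) and (3). For (c), compare states by their numbers of tokens in each row, starting from row $k$. Suppose a state first falls short of the largest feasible state in row $j$. It then has a vacancy in row $j$ and at least two tokens of weight less than $j$. The lightest of these has room to give up a unit, and the heaviest has room to receive it. This transfer makes the state larger, so every connected component contains a largest feasible state. All such states are linked by terms of type (i). ∎

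## IV. Case study

Take $k=5$ and $b=9$, with two cells in row $1$ and one in every other row. The largest feasible state has tokens of weights $5$ and $4$. Starting from weights $4,3,2$, the proof produces the following path, where each arrow is labeled by the type of term applied:

$$
\begin{array}{c|cc}1&0&0\\2&1&\\3&1&\\4&1&\\5&0&\end{array}
\xrightarrow{\text{(iii)}}
\begin{array}{c|cc}1&1&1\\2&0&\\3&1&\\4&1&\\5&0&\end{array}
\xrightarrow{\text{(ii)}}
\begin{array}{c|cc}1&0&1\\2&0&\\3&1&\\4&0&\\5&1&\end{array}
\xrightarrow{\text{(i)}}
\begin{array}{c|cc}1&1&0\\2&0&\\3&1&\\4&0&\\5&1&\end{array}
\xrightarrow{\text{(ii)}}
\begin{array}{c|cc}1&0&0\\2&0&\\3&0&\\4&1&\\5&1&\end{array}
$$

Initially $j=5$. The lightest token splits as $2\to1+1$, and the heaviest receives a unit as $4+1\to5$. Now $j=4$, so the token of weight $5$ is left alone. The lightest token is already a unit, and the merge $3+1\to4$ completes the path.

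## V. Conclusions

We derived the mixing-family theorem of Ref. [9] from a single exchange step. The hypotheses and the operators are unchanged, so the consequences drawn from the theorem in Ref. [9] carry over. The proof also shows the purpose of each hypothesis. The condition $l_\kappa\ge1$ ensures that an empty row can accept a token, and $l_1\ge2$ permits the split $2\to1+1$.

Repeating the step joins any two feasible states by $O(bN)$ transitions (Appendix B). This bounds distances in the graph only. Bounding the circuit depth needed for convergence is a separate question that we do not address.

## References

[1] E. Farhi, J. Goldstone, and S. Gutmann. A quantum approximate optimization algorithm. arXiv:1411.4028, 2014.

[2] S. Hadfield, Z. Wang, B. O'Gorman, E. G. Rieffel, D. Venturelli, and R. Biswas. From the quantum approximate optimization algorithm to a quantum alternating operator ansatz. *Algorithms* 12, 34, 2019.

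[3] L. Binkowski, G. Koßmann, T. Ziegler, and R. Schwonnek. Elementary proof of QAOA convergence. arXiv:2302.04968, 2023.

[4] Z. Wang, N. C. Rubin, J. M. Dominy, and E. G. Rieffel. XY mixers: Analytical and numerical results for the quantum alternating operator ansatz. *Physical Review A* 101, 012320, 2020.

[5] F. G. Fuchs, K. O. Lye, H. Møll Nilsen, A. J. Stasik, and G. Sartor. Constraint preserving mixers for the quantum approximate optimization algorithm. *Algorithms* 15, 202, 2022.

[6] H. Leipold, F. M. Spedalieri, S. Hadfield, and E. Rieffel. Imposing constraints on driver Hamiltonians and mixing operators: From theory to practical implementation. arXiv:2407.01975, 2024.

[7] L. Binkowski and S. Flannigan. Recursive quantum alternating operator ansatz. arXiv:2611.17537, 2026.

[8] J. Cardinal, E. D. Demaine, D. Eppstein, R. A. Hearn, and A. Winslow. Reconfiguration of satisfying assignments and subset sums: Easy to find, hard to connect. arXiv:1805.04055, 2018.

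[9] B. Goldstein-Gelb and P. C. Lotshaw. Convergence guarantee for linearly-constrained combinatorial optimization with a quantum alternating operator ansatz. arXiv:2409.18829, 2024.

[10] R. R. Thomas. A geometric Buchberger algorithm for integer programming. *Mathematics of Operations Research* 20, 864, 1995.

[11] T. Brylawski. The lattice of integer partitions. *Discrete Mathematics* 6, 201, 1973.

[12] F. B. Lyudogovskiy. Directional geometry and anisotropy in the partition graph. arXiv:2603.25488, 2026.

[13] F. Rapallo and R. Yoshida. Markov bases and subbases for bounded contingency tables. arXiv:0905.4841, 2009.

## Appendix A: Proof of Theorem III.1

We assume that a feasible state exists, since otherwise there is nothing to prove.

### 1. Conditions (a) and (b) of Def. II.2

**Lemma A.1.** *Every $\mathcal F\subseteq\mathcal F_{\max}$ satisfies (a) and (b).*

*Proof.* By (2), the entries of $-M_{I,i^*}$ are $0$ or $-1$, which gives (b). A nonzero entry links two bitstrings whose total weights differ by $\pm\big(s_{i^*}-\sum_{i\in I}s_i\big)=0$, which gives (a). ∎

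### 2. Condition (c) of Def. II.2

**Lemma A.2.** *If $\mathcal F\supseteq\mathcal F_{\min}$, then $G(\mathcal F)$ is connected.*

*Proof.* Let $n_\kappa(\mathbf z)$ count the tokens in row $\kappa$. Terms of type (i) exchange neighboring entries of a row, so they can rearrange each row arbitrarily. In particular, states with the same counts lie in the same component. After a suitable rearrangement, a term of type (ii) or (iii) can *merge* two tokens of weights $1$ and $\kappa$ into one of weight $\kappa+1$, or *split* the latter into the former. This works for every $1\le\kappa<k$, provided the receiving rows have enough vacant cells.

Compare states by the lexicographic order of $(n_k,\dots,n_1)$. Let $\mathbf w$ be a largest feasible state, and let $\mathbf z$ be a largest state in an arbitrary component. It suffices to show that they have the same counts, since then every component contains $\mathbf w$.

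Suppose not, and let $j$ be the largest index at which the counts differ. Then $n_j(\mathbf z)<n_j(\mathbf w)$, so $\mathbf z$ has a vacancy in row $j$. Since both states have total weight $b$,

$$
\sum_{\kappa<j}\kappa\,n_\kappa(\mathbf z)
= j\,\big(n_j(\mathbf w)-n_j(\mathbf z)\big)+\sum_{\kappa<j}\kappa\,n_\kappa(\mathbf w)\ \ge\ j .
$$

Hence $\mathbf z$ has at least two tokens of weight less than $j$. Among these choose two distinct tokens: a lightest, of weight $q$, and a heaviest, of weight $r$. Thus $q\le r<j$, and every row $\kappa$ with $\kappa<q$ or $r<\kappa<j$ is empty.

1. If $q>1$, split the lightest token into tokens of weights $1$ and $q-1$. There is room because the receiving rows are empty; when $q=2$, both tokens fit in row $1$ because $l_1\ge2$. Whether or not a split was needed, there is now a token of weight $1$ distinct from the chosen token of weight $r$.
2. Merge these two tokens. There is room because step 1 did not touch row $r+1$, and that row either is empty or is row $j$.

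These moves increase $n_{r+1}$ and change no count with a larger index. They therefore lead to a larger state in the component of $\mathbf z$, a contradiction. ∎

Lemmas A.1 and A.2 together prove Theorem III.1.

## Appendix B: Length of the connecting paths

The following consequence of the proof is not needed for Theorem III.1.

**Lemma B.1.** *Any two feasible states are joined in $G(\mathcal F_{\min})$ by a path with $O(bN)$ edges.*

*Proof.* It suffices to join an arbitrary feasible $\mathbf z$ to the state $\mathbf w$ of Lemma A.2. Steps 1 and 2, which we call a round, apply whenever the counts of $\mathbf z$ and $\mathbf w$ differ. At the start of each round define

$$
\Phi=r+\sum_{\kappa\ge j}\kappa\,n_\kappa(\mathbf z),
$$

so that $1\le\Phi\le b$. This integer increases from one round to the next. Indeed, if $r+1<j$, then $j$ and the sum are unchanged while $r$ grows by one. If $r+1=j$, then $j$ does not increase, and the sum gains the new token of weight $r+1$. So the counts agree after at most $b$ rounds.

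Each split or merge takes $O(N)$ edges, since at most three entries must first be moved to the front of their rows. The final rearrangement into $\mathbf w$ slides at most $b$ tokens through at most $N$ cells each. The total is $O(bN)$. ∎
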